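# A Randomized Strongly Polynomial Algorithm for Line Search without Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search in a submodular polyhedron is known to reduce to a strongly polynomial number of function minimizations. We show that, with randomization, this holds for every set function $f$ on $n$ elements. Given a subroutine that minimizes $f$ minus a modular function, a perturbed Newton method finds the exact step length in any real direction with $\mathrm O(n^3\log n)$ expected calls. Every deterministic method needs $2^n-2$ calls in the worst case. For submodular $f$ our method makes $\mathrm O(n\log 2\Gamma)$ expected calls, where $\Gamma$ is the ratio of the largest slope of a constraint to the slope of an optimal one. This is optimal when $\Gamma$ is bounded.

## 1 Introduction

Let $V$ be a set of $n\ge 2$ elements, and let $\mathcal F\subseteq 2^V$ contain $\emptyset$. For $x\in\mathbf R^V$ write $x(X)=\sum_{v\in X}x(v)$. A function $f:\mathcal F\to\mathbf R$ with $f(\emptyset)=0$ defines the polyhedron

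$$\mathbf P(f)=\{x\in\mathbf R^V\mid x(X)\le f(X)\ \ (\forall X\in\mathcal F)\}.$$

Given $x_0\in\mathbf P(f)$ and $a\in\mathbf R^V$, line search asks for the largest $t$ with $x_0+ta\in\mathbf P(f)$. When $\mathcal F=2^V$ and $f$ is submodular, this is Problem LSSP of Nagano [14], who proved that it is solvable in strongly polynomial time.

Replacing $f$ by $f-x_0$ makes $x_0=\mathbf 0$ and $f\ge0$. Most of our arguments do not need $a$ to be modular, so we state the problem for two set functions.

> **Problem Line Search (LS)**
>
> *Instance:* Functions $f,a:\mathcal F\to\mathbf R$ with $f\ge0$ and $f(\emptyset)=a(\emptyset)=0$, and a set $X_0\in\mathcal F$ with $a(X_0)>0$, given with its two values.
>
> *Task:* Find $t^*=\max\{t\mid ta(X)\le f(X)\ (\forall X\in\mathcal F)\}$.

Thus $t^*$ is the minimum of $\rho(X)=f(X)/a(X)$ over the sets with $a(X)>0$. A set attaining it is *optimal*. The instance is accessed only through the following subroutine.

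> **Subroutine MIN$(t,y)$**
>
> *Input:* A number $t\ge0$ and a vector $y\in\mathbf R^V$.
>
> *Output:* Any set $X\in\mathcal F$ minimizing $f(X)-ta(X)-y(X)$, with $f(X)$ and $a(X)$.

By the *submodular case* we mean that $\mathcal F=2^V$ and that $f$ and $-a$ are submodular. It includes Problem LSSP. In this case MIN is submodular function minimization, for which Ene and Nguyen [7] recently gave a randomized algorithm with $\tilde{\mathrm O}(n^2)$ evaluations and $\tilde{\mathrm O}(n^3)$ further operations.

Nagano used the parametric search of Megiddo [12], which simulates a minimization algorithm on symbolic input and therefore restricts the operations of that algorithm. The Newton method needs only a black box. Radzik [15] showed that it is strongly polynomial when $f$ and $a$ are both modular, and Dadush, Koh, Natura and Végh [5] obtained $\mathrm O(n\log n)$ iterations there with an accelerated variant. Goemans, Gupta and Jaillet [8] proved that the Newton method solves Problem LSSP in $\mathrm O(n^2)$ iterations. To our knowledge this is the best published strongly polynomial bound on the number of minimizations. Gupta and Zhu [9] gave a weakly polynomial cutting plane algorithm for integer data. These strongly polynomial analyses of the Newton method all use the modularity or submodularity of $f$.

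We remove this hypothesis by adding one randomly perturbed call to each Newton iteration. The resulting algorithm always returns $t^*$ exactly. Let $\alpha^*$ be the largest value of $a$ on an optimal set, and put

$$\Gamma=\max_{X\in\mathcal F}a(X)/\alpha^*.$$

Theorem 4.4 gives the following bounds. The function $f$ is real-valued in every row.

| Assumption | Expected calls to MIN |
|---|---|
| $a$ modular; $\mathcal F$ and $f$ arbitrary | $\mathrm O(n^3\log n)$ |
| $\mathcal F$, $f$ and $a$ arbitrary | $\mathrm O(n^2\log 2\Gamma)$ |
| Submodular case | $\mathrm O(n\log 2\Gamma)$ |

By the first row, line search takes expected strongly polynomial time whenever MIN is strongly polynomial, however MIN is implemented. Randomization cannot be avoided in such a reduction (Theorem 3.4).

If $a$ is integer-valued, then $\Gamma\le\max_X a(X)$, so the last two rows give bounds that do not depend on $f$. In particular, Problem LSSP with an integer direction of polynomially bounded entries, and any real $f$ and $x_0$, takes $\mathrm O(n\log n)$ expected minimizations. For bounded $\Gamma$ the last row is optimal (Theorem 3.5). For Problem LSSP with an unrestricted direction, the algorithm keeps the $\mathrm O(n^2)$ bound of [8] for every outcome of its random choices. We do not improve that worst-case bound.

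Several ingredients come from earlier work. Progress through randomly chosen constraints is familiar from Clarkson [4]. Separating an optimum from its competitors by random weights is the idea of the isolation lemma [13] and of the winner gap of Beier and Vöcking [2]. Our analysis is close in spirit to the smoothed bound of Beier, Röglin, Rösner and Vöcking [1] on Pareto optima, where one objective is also arbitrary. Here the instance is worst-case and only the queries are perturbed. The two-sided exponential noise, and the device of shifting it, follow Kalai and Vempala [10].

Section 2 collects elementary facts. Section 3 studies Newton steps and proves the two lower bounds. Section 4 gives the algorithm and its analysis.

## 2 Preliminaries

We write $\chi_X$ for the characteristic vector of $X$, and $X\triangle Y$ for the symmetric difference. For $t\ge t^*$, the *largest violation* is

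$$m(t)=\max_{X\in\mathcal F}\{ta(X)-f(X)\}.$$

We have $t^*\ge0$, $m(t^*)=0$, and $m(t)>0$ for $t>t^*$. Since $f\ge0$, the family of *violated* sets is

$$\mathcal V(t)=\{X\in\mathcal F\mid ta(X)>f(X)\}=\{X\in\mathcal F\mid a(X)>0,\ \rho(X)<t\}.$$

It shrinks as $t$ decreases. For $t>t^*$ define the *regret* of $X$ by

$$r_t(X)=1-\frac{ta(X)-f(X)}{m(t)}.$$

The minimum of $r_t$ is $0$, and $X\in\mathcal V(t)$ if and only if $r_t(X)<1$. In the submodular case $r_t$ is submodular.

**Lemma 2.1** *Let $t^*\le s<t$. If $X$ attains $m(s)$, $a(X)>0$, and $Y$ attains $m(t)$, then $a(X)\le a(Y)$ and $\rho(X)\le\rho(Y)$.*

**Proof** Adding the two optimality inequalities gives $(t-s)(a(Y)-a(X))\ge0$. Hence

$$s-\rho(Y)\le m(s)/a(Y)\le m(s)/a(X)=s-\rho(X).\qquad\square$$

Let $\sigma$ be the largest length of a sequence $Z_1,\dots,Z_\sigma$ in $\mathcal F$ such that every $a(Z_j)$ is at least $\alpha^*$ and $a(Z_{j+1})\le a(Z_j)/2$ for $j<\sigma$. The second part of the next lemma is due to Goemans (see [15]).

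**Lemma 2.2** *We have $1\le\sigma\le\log_2 2\Gamma$. If $a$ is modular, then $\sigma=\mathrm O(n\log n)$.*

**Proof** The first statement follows from the definitions. For the second, note that $a(Z_j)>\sum_{l>j}a(Z_l)$. So the vectors $\sum_{j\in I}\chi_{Z_j}$, for $I\subseteq\{1,\dots,\sigma\}$, have distinct inner products with $a$. They lie in $\{0,\dots,\sigma\}^V$. Thus $2^\sigma\le(\sigma+1)^n$, which gives the bound. □

Put

$$\kappa=4\ \text{ in the submodular case},\qquad \kappa=n\ \text{ in general}.$$

Our probabilistic analysis uses submodularity only through the following lemma.

**Lemma 2.3** *Let $t>t^*$ and $Y\in\mathcal F\setminus\mathcal V(t)$. There is $w\in\mathbf R_+^V$ with $w(V)=1$ such that $w(Y\triangle Z)\ge1/\kappa$ for every $Z\in\mathcal F$ with $r_t(Z)\le1/2$.*

**Proof** Since $r_t(Y)\ge1$, each such $Z$ differs from $Y$. For $\kappa=n$ the uniform vector therefore works.

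In the submodular case, suppose that no $w$ works. By the minimax theorem there is a random set $Z$, always satisfying $r_t(Z)\le1/2$, with $\Pr[v\in Y\triangle Z]<1/4$ for all $v$. The vector $z=\mathrm E[\chi_Z]$ is greater than $3/4$ on $Y$ and less than $1/4$ elsewhere. Consider the Lovász extension

$$\hat r_t(z)=\int_0^1 r_t(\{v\mid z(v)\ge\theta\})\,d\theta .$$

The level set equals $Y$ on an interval of length greater than $1/2$, and $r_t\ge0$. Hence $\hat r_t(z)>1/2$. But the Lovász extension of a submodular function is convex on $[0,1]^V$ [11], so $\hat r_t(z)\le\mathrm E[r_t(Z)]\le1/2$. This is a contradiction. □

## 3 The Newton method for Problem LS

The Newton method starts at $t=\rho(X_0)$. Each iteration calls MIN$(t,\mathbf 0)$ to obtain a set $X$ attaining $m(t)$. If $m(t)=0$ it stops, and otherwise it replaces $t$ by $\rho(X)$.

Our algorithm may take longer steps. We call $t_1>\dots>t_k>t^*$ a *Newton sequence* if there are sets $X_i$ attaining $m(t_i)$ with $t_{i+1}\le\rho(X_i)$ for $i<k$. Write $m_i=m(t_i)$ and $\alpha_i=a(X_i)$. Lemma 2.1, applied also to an optimal set at $t^*$, gives

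$$\alpha_1\ge\dots\ge\alpha_k\ge\alpha^*.$$

Put $\alpha_{k+1}=0$ and $\varepsilon_i=1-\alpha_{i+2}/\alpha_i$ for $i<k$. The next lemma says that regrets are almost nondecreasing along the sequence.

**Lemma 3.1** *Every Newton sequence satisfies*

(a) $\sum_{i<k}\varepsilon_i\le4\sigma$,

(b) $r_{t_i}(X)\le r_{t_{i+1}}(X)+\varepsilon_i$ *for all $i<k$ and $X\in\mathcal V(t_{i+1})$.*

**Proof** (a) Divide $\alpha_1,\dots,\alpha_k$ into blocks, opening a new block at the first term that is at most half the first term of the current block. There are at most $\sigma$ blocks. Put $\delta_i=1-\alpha_{i+1}/\alpha_i$. For a block with indices $p,\dots,q$,

$$\sum_{i=p}^{q}\delta_i\le\ln(\alpha_p/\alpha_q)+1<2 .$$

Since $\varepsilon_i\le\delta_i+\delta_{i+1}$, the claim follows.

(b) Write $r=r_{t_{i+1}}(X)$. As $X\in\mathcal V(t_i)$, we have $r_{t_i}(X)<1$. We may therefore assume $r+\varepsilon_i<1$, which implies $i+2\le k$. Put $d=t_i-t_{i+1}$ and $d'=t_{i+1}-t_{i+2}$. The condition $t_{i+2}\le\rho(X_{i+1})$ gives

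$$d'\ge m_{i+1}/\alpha_{i+1}\ge m_{i+1}/\alpha_i .$$

Evaluating the violation of $X$ at $t_{i+2}$, and that of $X_{i+2}$ at $t_{i+1}$, we get

$$(1-r)m_{i+1}-d'a(X)\le m_{i+2}\le m_{i+1}-d'\alpha_{i+2}.$$

Consequently $a(X)\ge\alpha_{i+2}-rm_{i+1}/d'\ge(1-r-\varepsilon_i)\alpha_i$. Evaluating the violation of $X_i$ at $t_{i+1}$ gives $m_{i+1}+d\alpha_i\ge m_i$. Therefore

$$t_ia(X)-f(X)=(1-r)m_{i+1}+d\,a(X)\ge(1-r-\varepsilon_i)(m_{i+1}+d\alpha_i)\ge(1-r-\varepsilon_i)m_i .$$

This is (b). □

**Lemma 3.2** *If the Newton method started at $t_1$ stops after $q$ iterations, then every Newton sequence starting at $t_1$ has fewer than $2q$ terms.*

**Proof** Let $t_1=s_1>\dots>s_q=t^*$ be the iterates of the Newton method, and suppose $k\ge2q-1$. If $j<q$ and $t_{2j-1}\le s_j$, then $t_{2j}<s_j$. Lemma 2.1 then gives $t_{2j+1}\le\rho(X_{2j})\le s_{j+1}$. By induction $t_{2q-1}\le t^*$, a contradiction. □

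Longer steps thus preserve the following bound up to a factor of two.

**Theorem 3.3** (Goemans, Gupta and Jaillet [8]) *For Problem LSSP, the Newton method started from a singleton of least ratio among those with $a(v)>0$ takes at most $n^2+\mathrm O(n\log^2n)$ iterations.*

### Lower bounds

Without submodularity, no deterministic method has a polynomial bound. A related impossibility result, for linear programming with a separation oracle and unrestricted normal vectors, appears in Dadush, Végh and Zambelli [6, Proposition 1.1].

**Theorem 3.4** *Every deterministic algorithm for Problem LS makes at least $2^n-2$ calls to MIN on some instance with $\mathcal F=2^V$, $a$ modular and $\Gamma\le n+1$.*

**Proof** Let $V=\{1,\dots,n\}$ and $a(j)=1+2^{-j}$. The values of $a$ on nonempty sets are distinct and lie in $[1,n+1]$.

An adversary keeps a family $\mathcal K$ of sets whose $f$-values are fixed, and a nonempty open interval $I\subseteq(0,1)$. The invariant is that every choice of ratios $\rho(X)\in I$ for the sets $X\notin\mathcal K$ is consistent with all previous answers. Initially $\mathcal K=\{\emptyset,X_0\}$, $\rho(X_0)=1$ and $I=(0,1)$. The fixed ratios will always be at least $\sup I$.

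On a call MIN$(t,y)$, put $x=ta+y$ and $\mu=\min_{X\in\mathcal K}\{f(X)-x(X)\}$. Choose $s\in I$ so that $\mu$ and the numbers $sa(X)-x(X)$, $X\notin\mathcal K$, are pairwise distinct. This is possible because, as functions of $s$, they have distinct slopes. Choose $\eta>0$ so small that $[s-\eta,s]\subseteq I$ and that their order is unchanged when $s$ is replaced, separately for each $X$, by any number in $[s-\eta,s]$.

If $\mu$ is smallest, the adversary returns a set of $\mathcal K$ attaining it. Otherwise it returns the set $X\notin\mathcal K$ with the smallest number, fixes $\rho(X)=s$, and adds $X$ to $\mathcal K$. In both cases it replaces $I$ by $(s-\eta,s)$. This preserves the invariant.

After fewer than $2^n-2$ calls, some set is still outside $\mathcal K$. Giving all such sets a common ratio in $I$ makes that ratio the optimal value. So the answers do not determine $t^*$. □

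In the submodular case a linear number of calls is needed, even with randomization. The construction adapts the layered functions of Chakrabarty, Graur, Jiang and Sidford [3].

**Theorem 3.5** *Every randomized algorithm that always returns $t^*$ makes at least $(n-1)/4$ expected calls to MIN on some instance of Problem LSSP with $\Gamma\le2$.*

**Proof** Let $N=n-1$ and $V=\{0,1,\dots,N\}$. Put $a(0)=N$, $a(j)=1$ for $j\ge1$, and $X_0=\{1\}$. For $j=1,\dots,N$, *layer* $j$ consists of two bits $b_j,d_j$. All these bits are independent and uniform. Set

$$b_0=1,\qquad \eta_j=(22N^2)^{-j},\qquad \theta_j=1+5N\sum_{l=1}^{j}d_l\eta_l .$$

Let $J(X)$ be the first index $j$ with $\chi_X(j)\ne b_j$, or $N+1$ if there is none. Define

$$f(X)=\begin{cases}2|X| & \text{if } J(X)=0,\\ \theta_ja(X)+\eta_j\bigl(N+(2b_j-1)\,|X\cap\{j+1,\dots,N\}|\bigr) & \text{if } J(X)=j\in\{1,\dots,N\},\\ \theta_Na(X) & \text{if } J(X)=N+1.\end{cases}$$

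For $0\le j\le N$ we have $(\theta_N-\theta_j)a(X)\le20N^2\eta_{j+1}$. It follows that

$$0\le f(X)-\theta_ja(X)\le(20N^2+2N)\eta_{j+1}\le\eta_j\qquad\text{if }J(X)>j. \tag{1}$$

If $J(X)=j\in\{1,\dots,N\}$, then $f(X)\ge\theta_ja(X)+\eta_j\ge\theta_Na(X)$. Since also $\theta_N\le2$, we get $t^*=\theta_N$. The set with $J=N+1$ is optimal and contains $0$, so $\Gamma\le2$.

To check submodularity, take $i<j$ and $X\subseteq V\setminus\{i,j\}$. We compare the marginal values of $j$ at $X$ and at $X\cup\{i\}$. They are equal if $J(X)<i$. Otherwise one of these two sets disagrees with $b_i$, and the marginal value there is $\theta_i+(2b_i-1)\eta_i$. At the other set it lies in $[\theta_i-\eta_i,\theta_i+\eta_i]$ by (1). For either value of $b_i$, adding $i$ does not increase the marginal value of $j$. So $f$ is submodular.

Consider a call with $x=ta+y$. Say that layer $j$ *blocks* the call if

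$$(2b_j-1)(\theta_j-x(j))\ge 5N\eta_j/2 .$$

Suppose it does, let $J(X)>j$, and put $X'=X\triangle\{j\}$. Then $f(X)\ge\theta_ja(X)$ and $f(X')\le\theta_ja(X')+2N\eta_j$, so $f(X')-x(X')<f(X)-x(X)$. Every minimizer therefore has $J\le j$. Under a fixed rule for ties, the answer depends only on layers $1,\dots,j$.

At each call, expose new layers in order until one blocks the call or none is left. The unexposed layers remain independent of everything the algorithm has seen. A newly exposed layer blocks with conditional probability at least $1/4$, because at least one value of $d_j$ gives $|\theta_j-x(j)|\ge5N\eta_j/2$ and $b_j$ is independent.

Since $t^*$ depends on $d_N$, an algorithm that never errs cannot stop before all $N$ layers are exposed. Each call exposes at most one layer that blocks it. The expected number of calls is therefore at least $N/4$, and some fixed instance attains this bound. □

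## 4 A strongly polynomial algorithm

### Framework

The violated sets are the candidates for improving $t$. If we could sample one uniformly and move to its ratio, we would discard about half of them in expectation. MIN does not provide uniform samples. We sample by perturbing its objective, and measure progress by the expected optimal value of the perturbed problem.

Put

$$\lambda=1-\frac1{2\kappa},\qquad L=64\kappa n .$$

The perturbation $\xi\in\mathbf Z^V$ is drawn with a coin that shows heads with probability $\lambda$. One toss counts as one operation. For each $v$, twice count the heads before the next tail, and let $\xi(v)$ be the first count minus the second. The entries of $\xi$ are independent, with

$$\Pr[\xi(v)=j]=\frac{1-\lambda}{1+\lambda}\,\lambda^{|j|}\qquad(j\in\mathbf Z). \tag{2}$$

Let $G$ be the total number of heads. Then

$$\|\xi\|_1\le G,\qquad \mathrm E[G]=2n(2\kappa-1)<4\kappa n,\qquad \Pr[G>L/2]\le1/8, \tag{3}$$

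the last by Markov's inequality. The algorithm *abandons* the drawing as soon as the number of heads exceeds $L/2$. In the analysis we imagine the drawing completed, so $\xi$ always has the law (2).

> **Algorithm LS**
>
> **Step 0:** Set $t:=\rho(X_0)$.
>
> **Step 1:** Obtain $X$ from MIN$(t,\mathbf 0)$ and set $m:=ta(X)-f(X)$. If $m=0$, return $t$.
>
> **Step 2:** Draw a new $\xi$. If the drawing is abandoned, set $Y:=X$. Otherwise obtain $Y$ from MIN$(t,(m/L)\xi)$.
>
> **Step 3:** Set $t:=\min\{\rho(X),\rho(Y)\}$ and go to Step 1.

### The perturbed problem

Fix $t>t^*$. The call in Step 2 maximizes over $\mathcal F$ the *score*

$$s_t(X,\xi)=\xi(X)-L\,r_t(X).$$

**Lemma 4.1** *If $\|\xi\|_1\le L/2$, then every maximizer of the score, whether over $\mathcal F$ or over $\mathcal V(t)$, has regret at most $1/2$. In particular it is violated.*

**Proof** Let $Z$ be a maximizer, and let $X$ have regret $0$, so that $X\in\mathcal V(t)$. Then $L\,r_t(Z)\le\xi(Z)-\xi(X)\le\|\xi\|_1$. □

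For every $\xi\in\mathbf Z^V$ put

$$\varphi_t(\xi)=\max_{X\in\mathcal V(t)}s_t(X,\xi).$$

Order $\mathcal V(t)$ by nonincreasing ratio, breaking ties in a fixed way. The *winner* $Y_t(\xi)$ is the first set in this order that attains $\varphi_t(\xi)$. It has the largest ratio among the maximizers, so the analysis does not depend on how MIN breaks ties.

Call $v\in V$ *firm* for $\xi$ if every $Z\in\mathcal V(t)$ with $v\in Z\triangle Y_t(\xi)$ has score at most $\varphi_t(\xi)-1$.

**Lemma 4.2** *For all $Y\in\mathcal V(t)$ and $v\in V$,*

$$\Pr[Y_t(\xi)=Y\text{ and }v\text{ is firm}]\ge\lambda\Pr[Y_t(\xi)=Y].$$

**Proof** Suppose $Y_t(\xi)=Y$. Let $\xi'=\xi+\chi_{\{v\}}$ if $v\in Y$, and $\xi'=\xi-\chi_{\{v\}}$ otherwise. Measured relative to the score of $Y$, the score of a set is unchanged if it agrees with $Y$ at $v$, and falls by $1$ if it does not.

Hence $Y$ is a maximizer for $\xi'$, and every maximizer for $\xi'$ is one for $\xi$. So $Y_t(\xi')=Y$, and $v$ is firm for $\xi'$. The map $\xi\mapsto\xi'$ is injective. By (2), the probability of $\xi'$ is at least $\lambda$ times that of $\xi$. □

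### A potential function

Define $\Phi(t)=\mathrm E[\varphi_t(\xi)]$ for $t>t^*$. A set of regret $0$ has expected score $0$, and every score is at most $\|\xi\|_1$. So (3) gives

$$0\le\Phi(t)\le4\kappa n. \tag{4}$$

Let $\tau(t)$ be a median of $\rho(Y_t(\xi))$, so that

$$\Pr[\rho(Y_t(\xi))\le\tau(t)]\ge\tfrac12,\qquad \Pr[\rho(Y_t(\xi))\ge\tau(t)]\ge\tfrac12 . \tag{5}$$

The algorithm computes neither $\Phi$ nor $\tau$.

**Lemma 4.3** *Let $t^*<t'<t$, and suppose that $r_t(X)\le r_{t'}(X)+\varepsilon$ for all $X\in\mathcal V(t')$. Then $\Phi(t')\le\Phi(t)+L\varepsilon$. If moreover $t'\le\tau(t)$, then*

$$\Phi(t')\le\Phi(t)+L\varepsilon-\tfrac18 .$$

**Proof** For each $\xi$, the set $Z=Y_{t'}(\xi)$ belongs to $\mathcal V(t')\subseteq\mathcal V(t)$. Hence

$$\varphi_{t'}(\xi)=s_{t'}(Z,\xi)\le s_t(Z,\xi)+L\varepsilon\le\varphi_t(\xi)+L\varepsilon . \tag{6}$$

Taking expectations proves the first claim. For the second, we show that the last inequality in (6) has slack at least $1$ with probability at least $1/8$.

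Let $Y\in\mathcal V(t)$ satisfy $\rho(Y)\ge\tau(t)$. Then $Y\notin\mathcal V(t')$, so Lemma 2.3 at $t'$ provides a vector $w_Y$. Condition on $Y_t(\xi)=Y$. By Lemma 4.2 at $t$, the expected $w_Y$-weight of the elements that are not firm is at most $1-\lambda=1/(2\kappa)$. By Markov's inequality, this weight is less than $1/\kappa$ with conditional probability at least $1/2$.

By (5) and (3), the following therefore hold together with probability at least $\frac12\cdot\frac12-\frac18=\frac18$:

- the winner $Y=Y_t(\xi)$ has $\rho(Y)\ge\tau(t)$;
- the elements that are not firm have $w_Y$-weight less than $1/\kappa$;
- $\|\xi\|_1\le L/2$.

On this event Lemma 4.1 at $t'$ gives $r_{t'}(Z)\le1/2$, so $w_Y(Y\triangle Z)\ge1/\kappa$. Thus $Y\triangle Z$ contains a firm element, and $s_t(Z,\xi)\le\varphi_t(\xi)-1$. □

### Complexity

We can now prove the main result.

**Theorem 4.4** *Algorithm LS always terminates and returns $t^*$. Each iteration uses at most two calls to MIN and $\mathrm O(\kappa n)$ other operations. The number of iterations is $\mathrm O(\kappa n\sigma)$, both in expectation and with probability at least $1-e^{-n}$. In particular:*

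(a) *If $a$ is modular, then for arbitrary $\mathcal F$ and $f$ the expected number of calls is $\mathrm O(n^3\log n)$. If MIN is strongly polynomial, the algorithm runs in expected strongly polynomial time.*

(b) *For arbitrary $\mathcal F$, $f$ and $a$, the expected number of calls is $\mathrm O(n^2\log2\Gamma)$.*

(c) *In the submodular case, the expected number of calls is $\mathrm O(n\log2\Gamma)$.*

(d) *For Problem LSSP, with $X_0$ chosen as in Theorem 3.3, the number of calls is also $\mathrm O(n^2)$ for every outcome of the coin tosses.*

**Proof** By Lemma 4.1, both sets used in Step 3 are violated. So $t$ strictly decreases through the finitely many ratios, and it never falls below $t^*$. The algorithm stops exactly when $m(t)=0$, that is, at $t=t^*$.

A drawing takes $\mathrm O(L)$ tosses, which gives the cost of an iteration. Each $t$ is a quotient of two function values, and any $\xi$ used in a call has integer entries of absolute value at most $L/2$. For rational data, all numbers therefore have size polynomial in $n$ and in the size of the function values.

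Let $t_1>\dots>t_k$ be the iterates greater than $t^*$, and put $t_{k+1}=t^*$. We may assume $k\ge1$. For every outcome, $t_1,\dots,t_k$ is a Newton sequence. Call iteration $i\le k$ *successful* if $t_{i+1}\le\tau(t_i)$.

We first bound the number of successes for every outcome. Suppose that $p$ of the iterations $1,\dots,k-1$ are successful. By Lemma 3.1(b), Lemma 4.3 applies to each pair $t_i,t_{i+1}$ with $i<k$ and $\varepsilon=\varepsilon_i$. Summing, and using Lemma 3.1(a) and (4), we obtain

$$\frac p8\le\Phi(t_1)-\Phi(t_k)+L\sum_{i<k}\varepsilon_i\le4\kappa n+256\kappa n\sigma .$$

Including iteration $k$, there are thus at most $S=2100\,\kappa n\sigma$ successes.

Next, condition on the history up to the start of an iteration with $t_i>t^*$. By (3) and (5), with probability at least $3/8$ the drawing is not abandoned and $\rho(Y_{t_i}(\xi))\le\tau(t_i)$. In that event Lemma 4.1 shows that the set $Y$ returned in Step 2 attains $\varphi_{t_i}(\xi)$. Hence

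$$t_{i+1}\le\rho(Y)\le\rho(Y_{t_i}(\xi))\le\tau(t_i),$$

and the iteration is successful. Summing over $i$ gives

$$\tfrac38\,\mathrm E[k]=\tfrac38\sum_{i\ge1}\Pr[k\ge i]\le S .$$

For the tail bound, declare all indices after $k$ successful. The number of successes among the first $8S$ indices then stochastically dominates a binomial variable with parameters $8S$ and $3/8$. If $k\ge8S$, this number is at most $S$. Hoeffding's inequality gives $\Pr[k\ge8S]\le e^{-S}\le e^{-n}$.

The algorithm makes $k+1$ iterations, so the general bound follows. Statements (a), (b) and (c) follow from Lemma 2.2 and the values of $\kappa$. Statement (d) follows from Lemma 3.2 and Theorem 3.3. □
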